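# On the convergence region and parameter optimization of four-parameter preconditioned Hermitian and skew-Hermitian splitting methods for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the four-parameter preconditioned Hermitian and skew-Hermitian splitting (4-GPHSS) method for saddle point problems with a symmetric positive definite block $A$ and a block $B$ of full column rank. The parameters $\omega,\tau,\alpha,\beta$ are positive, and the preconditioner $\mathrm{diag}(G,Q)$ is symmetric positive definite. We compute the worst-case convergence factor $\Theta$ over all problems with given extreme eigenvalues, and characterize when $\Theta<1$. For the original choice $G=A$ and nonsquare $B$, this is a necessary and sufficient convergence condition for each individual problem, and it corrects the published convergence theorem. For $G=A$ we also find, for each fixed value of $\alpha\beta$, the minimal spectral radius and the parameters attaining it. For general $G$ and fixed $\alpha\beta$, explicit parameters minimize $(1+\Theta)/(1-\Theta)$ up to a factor $\sqrt2$. The infimum of $\Theta$ over all four parameters is $(\sqrt K-1)/(\sqrt K+1)$, where $K$ is the ratio of the extreme eigenvalues of $G^{-1}A$.

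**Key–Words:** Saddle point problems, Hermitian and skew-Hermitian splitting, convergence region, optimal parameters, Schwarz lemma

## 1 Introduction

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite and let $B\in\mathbb R^{m\times n}$, $m\ge n$, have full column rank. The saddle point problem

$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}\tag{1}$$

then has a unique solution. It is the optimality system for minimizing $\frac12x^TAx-f^Tx$ subject to $B^Tx=g$, and it occurs in constrained optimization and incompressible flow [1].

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2] was applied to (1) by Benzi and Golub [3]. Bai, Golub and Pan [4] introduced the preconditioned version (PHSS), with preconditioner $\mathrm{diag}(A,Q)$. Two-parameter versions were analysed and optimized by Bychenkov [5], Bai and Golub [6], and Pan and Wang [7]. Bai [8] obtained quasi-optimal parameters when the preconditioned leading block is not the identity. Li, Yang and Wu [9] used different parameters in the two half-steps and optimized a special case.

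Pan [10] proposed the 4-GPHSS method, with four parameters $\omega,\tau,\alpha,\beta$ and preconditioner $\mathrm{diag}(A,Q)$. The main theorem of that paper [10, Theorem 6] asserts convergence whenever $\omega\tau=\alpha\beta$, and the determination of four optimal parameters is left open. Noormohammadi Pour and Sadeghi Goughery [11] also studied a four-parameter scheme and proved convergence in a special case. To our knowledge, neither the full convergence region nor the four-parameter optimum has been determined.

In this paper we treat both questions. We also replace $A$ in the preconditioner by an arbitrary symmetric positive definite matrix $G$, which matters because $B^TG^{-1}B$, unlike $B^TA^{-1}B$, can be sparse. For positive parameters we prove the following.

1. The worst-case spectral radius, over problems with given extreme eigenvalues, is determined by four explicit quadratics and two numbers. For $G=A$ and $m>n$ it is the actual spectral radius (Theorem 5).
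2. This radius is less than one exactly when four explicit inequalities hold (Theorem 6). The condition $\omega\tau=\alpha\beta$ is not necessary and, contrary to [10], not sufficient.
3. For $G=A$ and each fixed $\alpha\beta$, apart from one trivial case, there are exactly two optimal parameter sets, and they have a closed form (Theorem 10).
4. For general $G$, the optimal worst-case factor at fixed $\alpha\beta$ lies between two explicit bounds, each sharp in some regime (Theorem 9). Its infimum over all four parameters is found exactly (Corollary 11).

For general $G$ and fixed $\alpha\beta$ we do not obtain the exact minimum in all cases. We claim no novelty for the one- and two-parameter special cases. The eigenvalue computation for $G=A$ is that of [4, 10]. Our use of the Schwarz lemma follows the classical treatment of gain margins in control theory [12].

## 2 The four-parameter PHSS iteration methods

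Let $G\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$ be symmetric positive definite, let $\omega,\tau,\alpha,\beta>0$, and put

$$H=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad S=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix},\quad P=\begin{pmatrix}G&0\\0&Q\end{pmatrix},\quad b=\begin{pmatrix}f\\-g\end{pmatrix},$$

$$\Omega=\mathrm{diag}(\omega I_m,\tau I_n),\qquad \Lambda=\mathrm{diag}(\alpha I_m,\beta I_n).$$

Then (1) is equivalent to $(H+S)z=b$, where $z=(x^T,y^T)^T$.

**Algorithm 1.** *(4-GPHSS with preconditioner $P$)* Given $z^{(0)}$, for $k=0,1,\dots$ solve

$$\begin{cases}(\Omega P+H)z^{(k+\frac12)}=(\Omega P-S)z^{(k)}+b,\\(\Lambda P+S)z^{(k+1)}=(\Lambda P-H)z^{(k+\frac12)}+b.\end{cases}$$

The method of [10] is the case $G=A$. Taking $\omega=\alpha$ and $\tau=\beta$ gives the two-parameter method of [6, 7]. The iteration converges from every initial vector if and only if $\rho(\mathcal L)<1$, where

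$$\mathcal L=(\Lambda P+S)^{-1}(\Lambda P-H)(\Omega P+H)^{-1}(\Omega P-S).$$

Eliminating $x$ in the second half-step leads to a system with matrix

$$B^TG^{-1}B+sQ,\qquad s=\alpha\beta.\tag{2}$$

We call $s$ the *shift*. Fixing it fixes this inner system.

Let $t_1\le t_2$ be the extreme eigenvalues of $G^{-1}A$, and let $\mu_1\le\mu_2$ be those of $Q^{-1}B^TG^{-1}B$. Set

$$K=\frac{t_2}{t_1},\qquad \nu_j=\frac{\mu_j}{s+\mu_j},\qquad \kappa_s=\frac{\nu_2}{\nu_1}=\frac{\mu_2(s+\mu_1)}{\mu_1(s+\mu_2)}.$$

The parameters enter the analysis through

$$p=\frac\beta\tau,\quad r=\frac\omega\alpha,\quad q(t)=\frac{\alpha-t}{\omega+t},\quad a(t)=rq(t),\quad d(\nu)=(1-\nu)r+\nu p$$

and the monic quadratics

$$\chi_{t,\nu}(\lambda)=(1-\nu)(\lambda-1)(\lambda-a(t))+\nu(\lambda+p)(\lambda+q(t)).\tag{3}$$

For $t>0$, the functions $q$ and $a$ are decreasing, $q>-1$ and $a<1$. Direct substitution gives

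$$\chi_{t,\nu}(0)=q(t)d(\nu),\qquad \chi_{t,\nu}(1)=\nu(1+p)(1+q(t)),\tag{4}$$

$$1-a(t)=\frac{t(1+q(t))}{\alpha}=\frac{(1+r)t}{\omega+t}.\tag{5}$$

Write $\chi_{ij}=\chi_{t_i,\nu_j}$, and let $\operatorname{rad}\chi$ be the largest modulus of a zero of $\chi$. Define

$$\Theta=\max\Big\{|a(t_1)|,\ |a(t_2)|,\ \max_{i,j\in\{1,2\}}\operatorname{rad}\chi_{ij}\Big\}.\tag{6}$$

## 3 Convergence analysis

We begin with two classical facts about polynomials.

**Lemma 2.** *(a) Let $\chi$ be a real monic quadratic and $\eta>0$. Then $\operatorname{rad}\chi<\eta$ if and only if $\chi(0)<\eta^2$, $\chi(\eta)>0$ and $\chi(-\eta)>0$. The same holds with all inequalities non-strict.*

*(b) Let $\Psi_1,\Psi_2$ be real monic quadratics, or real monic cubics with the same constant term. Then for $0\le\theta\le1$,*

$$\operatorname{rad}\big(\theta\Psi_1+(1-\theta)\Psi_2\big)\le\max\{\operatorname{rad}\Psi_1,\operatorname{rad}\Psi_2\}.$$

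*Proof.* Part (a) is the standard root criterion [13], after rescaling $\lambda$.

For (b), it suffices to show that the polynomials of the given type with all zeros in $|\lambda|<\eta$ form a convex set. By rescaling, take $\eta=1$. For quadratics, convexity follows from (a). By the Schur–Cohn rule [14], the real cubic $\lambda^3+c_2\lambda^2+c_1\lambda+c_0$ has all zeros in $|\lambda|<1$ if and only if $|c_0|<1$ and

$$\lambda^2+\frac{c_2-c_0c_1}{1-c_0^2}\lambda+\frac{c_1-c_0c_2}{1-c_0^2}$$

has both zeros there. For fixed $c_0$ this quadratic depends affinely on $(c_1,c_2)$. □

**Lemma 3.** *Let $\bar A=G^{-1/2}AG^{-1/2}$ and $\bar B=G^{-1/2}BQ^{-1/2}$. Then $\det(\lambda I-\mathcal L)$ is a nonzero constant multiple of the determinant of*

$$\begin{pmatrix}\alpha(\lambda I-a(\bar A))&(\lambda I+q(\bar A))\bar B\\-(\lambda+p)\bar B^T&\beta(\lambda-1)I\end{pmatrix}.\tag{7}$$

*If $G=A$ and $\sigma_1,\dots,\sigma_n$ are the singular values of $\bar B$, then*

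$$\det(\lambda I-\mathcal L)=(\lambda-a(1))^{m-n}\prod_{k=1}^n\chi_{1,\,\sigma_k^2/(s+\sigma_k^2)}(\lambda).\tag{8}$$

*Proof.* Let $\bar S=P^{-1/2}SP^{-1/2}$ and $J=\mathrm{diag}(q(\bar A),pI)$. Then

$$P^{1/2}\mathcal LP^{-1/2}=(\Lambda+\bar S)^{-1}J(\Omega-\bar S),$$

and $\lambda(\Lambda+\bar S)-J(\Omega-\bar S)$ is the matrix (7).

If $\bar A=I$, the singular value decomposition of $\bar B$ splits (7) into $m-n$ scalar blocks $\alpha(\lambda-a(1))$ and $n$ blocks of order two. The $k$th of the latter has determinant $(s+\sigma_k^2)\chi_{1,\sigma_k^2/(s+\sigma_k^2)}(\lambda)$. □

In general $\bar A$ and $\bar B\bar B^T$ do not commute, and (7) does not split. The next lemma replaces the splitting. Put

$$\varphi_\lambda(t)=\frac{\lambda+q(t)}{\lambda-a(t)},\qquad E_{t,\nu}(\lambda)=\frac{\chi_{t,\nu}(\lambda)}{\lambda-a(t)}=(1-\nu)(\lambda-1)+\nu(\lambda+p)\varphi_\lambda(t).$$

**Lemma 4.** *Let $t',t''\in[t_1,t_2]$, $\nu',\nu''\in[\nu_1,\nu_2]$ and $\theta\in[0,1]$. If $\lambda\in\mathbb C$ and $|\lambda|>\Theta$, then*

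$$\theta E_{t',\nu'}(\lambda)+(1-\theta)E_{t'',\nu''}(\lambda)\ne0.$$

*Proof.* The polynomial (3) is affine in $q(t)$ and, separately, affine in $\nu$. Lemma 2(b) and the monotonicity of $q$ give

$$\operatorname{rad}\chi_{t,\nu}\le\Theta,\qquad |a(t)|\le\Theta\qquad(t_1\le t\le t_2,\ \nu_1\le\nu\le\nu_2).$$

Put $\nu=\theta\nu'+(1-\theta)\nu''$ and $\vartheta=\theta\nu'/\nu\in[0,1]$. The expression in the lemma equals

$$\vartheta E_{t',\nu}(\lambda)+(1-\vartheta)E_{t'',\nu}(\lambda)=\frac{\vartheta\Psi_1(\lambda)+(1-\vartheta)\Psi_2(\lambda)}{(\lambda-a(t'))(\lambda-a(t''))},$$

where

$$\Psi_1=(\lambda-a(t''))\chi_{t',\nu},\qquad \Psi_2=(\lambda-a(t'))\chi_{t'',\nu}.$$

Both cubics are real and monic, with zeros in $|\lambda|\le\Theta$. By (4), they have the same constant term $-r\,q(t')q(t'')d(\nu)$. Lemma 2(b) shows that the numerator does not vanish. □

**Theorem 5.** *We have $\rho(\mathcal L)\le\Theta$. Equality holds if $G=A$ and $m>n$. Moreover, for any $0<t_1\le t_2$ and $0<\mu_1\le\mu_2$, there is a problem with these extreme eigenvalues for which equality holds for all positive parameters.*

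*Proof.* Suppose that $\lambda$ is an eigenvalue with $|\lambda|>\Theta$, and let $(x,y)$ be a nonzero null vector of (7). Since $\lambda I-a(\bar A)$ is invertible, $x=-\alpha^{-1}\varphi_\lambda(\bar A)\bar By$. Thus $y\neq0$, and we may take $\|y\|_2=1$. Multiplying the second block row by $\alpha y^*$ gives

$$s(\lambda-1)+\mu(\lambda+p)w=0,\tag{9}$$

where

$$\mu=\|\bar By\|_2^2\in[\mu_1,\mu_2],\qquad w=\mu^{-1}(\bar By)^*\varphi_\lambda(\bar A)\bar By.$$

By the spectral theorem, $w$ lies in the convex hull of $\varphi_\lambda([t_1,t_2])$. The function $\varphi_\lambda$ is constant or linear fractional in $t$, with no pole on $[t_1,t_2]$. Its image is therefore a point, a segment or a circular arc. In each case the convex hull is the union of the chords, so

$$w=\theta\varphi_\lambda(t')+(1-\theta)\varphi_\lambda(t'')$$

for some $t',t''\in[t_1,t_2]$ and $\theta\in[0,1]$. Dividing (9) by $s+\mu$ gives $\theta E_{t',\nu}(\lambda)+(1-\theta)E_{t'',\nu}(\lambda)=0$ with $\nu=\mu/(s+\mu)$. This contradicts Lemma 4.

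Equality for $G=A$ and $m>n$ follows from (8). For the last assertion take $G=I_6$, $Q=I_4$ and

$$A=\mathrm{diag}(t_1,t_1,t_2,t_2,t_1,t_2),\qquad B=\begin{pmatrix}\mathrm{diag}(\sqrt{\mu_1},\sqrt{\mu_2},\sqrt{\mu_1},\sqrt{\mu_2})\\0\end{pmatrix}.$$

Then (7) splits, and $\det(\lambda I-\mathcal L)=(\lambda-a(t_1))(\lambda-a(t_2))\prod_{i,j}\chi_{ij}(\lambda)$. □

Thus $\Theta$ is exactly the worst-case convergence factor for the data $t_1,t_2,\mu_1,\mu_2$.

**Theorem 6.** *Algorithm 1 converges for every problem with extreme eigenvalues $t_1,t_2,\mu_1,\mu_2$ if and only if*

$$(\omega-\alpha)t_2<2\alpha\omega,\tag{10}$$

$$\beta(\alpha-t_1)(\omega\tau+\mu_2)<\tau(\omega+t_1)(\alpha\beta+\mu_2),\tag{11}$$

$$2\beta\tau\big(2\alpha\omega+(\alpha-\omega)t_i\big)+\mu_2(\tau-\beta)(\omega-\alpha+2t_i)>0,\quad i=1,2.\tag{12}$$

*If $G=A$ and $m>n$, these conditions with $t_1=t_2=1$ are necessary and sufficient for each individual problem.*

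*Proof.* By Theorem 5 we must characterize $\Theta<1$. Since $a$ is decreasing and $a<1$, both $|a(t_i)|$ are less than one exactly when $a(t_2)>-1$. This is (10), which we now assume.

By (4), $\chi_{ij}(1)>0$. By Lemma 2(a), it remains to require $\chi_{ij}(0)<1$ and $\chi_{ij}(-1)>0$, where

$$\chi_{t,\nu}(0)=(1-\nu)a(t)+\nu pq(t),$$

$$\chi_{t,\nu}(-1)=2(1-\nu)(1+a(t))+\nu(1-p)(1-q(t)).\tag{13}$$

Both requirements are affine in $\nu$ and hold at $\nu=0$, so only $\nu=\nu_2$ needs checking. By (4), the first is most restrictive at $t_1$, where it is (11). Multiplying (13) at $(t_i,\nu_2)$ by $\tau(\omega+t_i)(s+\mu_2)$ gives the left side of (12). □

**Corollary 7.** *For given $t_1,t_2$, Algorithm 1 converges for every problem, whatever $\mu_1$ and $\mu_2$, if and only if*

$$\beta\le\tau,\qquad \alpha\le\omega+2t_1,\qquad(\omega-\alpha)t_2<2\alpha\omega.\tag{14}$$

*In particular, for $G=A$ and $\omega\tau=\alpha\beta$, it converges for every problem if and only if $\omega\le\alpha\le\omega+2$.*

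*Proof.* Conditions (14) say that $p\le1$, $q(t_1)\le1$ and $a(t_2)>-1$. They imply $\chi_{ij}(0)<1$ and $\chi_{ij}(-1)>0$, hence $\Theta<1$.

Conversely, (10) is necessary, and letting $\nu_2\to1$ gives

$$pq(t_1)\le1,\qquad (1-p)(1-q(t_1))\ge0.$$

If one of $p$ and $q(t_1)$ exceeded one, the other would be at least one, contradicting the first inequality.

Finally, when $\omega\tau=\alpha\beta$, the inequality $\beta\le\tau$ means $\omega\le\alpha$, which implies (10). □

The region (14) needs no equation between the parameters. Corollary 7 also shows that [10, Theorem 6] needs a restriction. For example, $\omega=\tau=1$, $\alpha=\frac14$, $\beta=4$ satisfy $\omega\tau=\alpha\beta$, but by (8) the iteration matrix has the eigenvalue $a(1)=-\frac32$ whenever $m>n$.

We now turn to the optimal parameters. From here on we exclude the trivial case in which both $t_1=t_2$ and $\mu_1=\mu_2$, so that $K\kappa_s>1$. Write

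$$\Phi(\eta)=\frac{1+\eta}{1-\eta},\qquad 0\le\eta<1.$$

Two identities will be used. First, every monic quadratic satisfies

$$\chi(\eta)=\eta\chi(1)-(1-\eta)(\eta-\chi(0)).\tag{15}$$

Second, $(\omega+t)\chi_{t,\nu}(\lambda)$ is affine in $t$, with slope $(\lambda-1)(\lambda+d(\nu))$. Together with (5), this gives

$$\frac{\omega+t_2}{t_1}\,\chi_{21}(\eta)=\frac{(1+r)\chi_{11}(\eta)}{1-a(t_1)}-(K-1)(1-\eta)(\eta+d(\nu_1)).\tag{16}$$

**Lemma 8.** *Let $0<\eta<1$. Suppose that*

$$p\le\eta,\quad r\le1,\quad a(t_1)\le\eta,\quad \chi_{1j}(0)\le\eta^2\ (j=1,2),\quad \chi_{12}(-\eta)=0,\quad \chi_{21}(\eta)\ge0.$$

*Then $\Theta=\eta$.*

*Proof.* We have

$$\chi_{t,\nu}(\eta)=-(1-\nu)(1-\eta)(\eta-a(t))+\nu(\eta+p)(\eta+q(t)).$$

Since $a(t_2)\le\eta$ and $\chi_{21}(\eta)\ge0$, it follows that $q(t_2)\ge-\eta$. As $r\le1$, we get $|a(t_i)|\le\eta$. On the relevant range, the displayed expression is nondecreasing in both $q(t)$ and $\nu$. Hence $\chi_{ij}(\eta)\ge\chi_{21}(\eta)\ge0$. Also $\chi_{ij}(0)\le\chi_{1j}(0)\le\eta^2$ by (4).

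Next,

$$\chi_{t,\nu}(-\eta)=(1-\nu)(1+\eta)(\eta+rq(t))+\nu(\eta-p)(\eta-q(t)).$$

For $t\in[t_1,t_2]$ this is nonnegative if $\nu=0$ or $q(t)\le\eta$. At $\nu=\nu_2$ it is an affine function of $q$ that vanishes at $q=q(t_1)$ and is nonnegative at $q=\eta$. So $\chi_{22}(-\eta)\ge0$ holds also when $\eta<q(t_2)\le q(t_1)$. Interpolating between $\nu=0$ and $\nu=\nu_2$ gives $\chi_{ij}(-\eta)\ge0$ for all $i,j$.

Lemma 2(a) now gives $\Theta\le\eta$. Equality holds because $\chi_{12}(-\eta)=0$. □

**Theorem 9.** *Fix the shift $s>0$.*

*(a) All positive parameters with $\alpha\beta=s$ and $\Theta<1$ satisfy*

$$\Phi(\Theta)^2\ge K\kappa_s\tag{17}$$

*and*

$$\Phi(\Theta)^2\ge(2K-1)\kappa_s\Big(1-2\sqrt{K/\kappa_s}\Big).\tag{18}$$

*(b) Let $R=\sqrt{(2K-1)\kappa_s}$ and $\Delta=\sqrt{(1/\nu_2-1)(R^2/\nu_2-1)}$. The parameters*

$$\alpha=\frac{t_1}2\Big(\frac R{\nu_2}+1+\Delta\Big),\quad\omega=\frac{t_1}2\Big(\frac R{\nu_2}-1-\Delta\Big),\quad\beta=\frac s\alpha,\quad\tau=\frac s\omega\tag{19}$$

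*are positive and give $\Phi(\Theta)=R$.*

*(c) Let $\hat R$ be the positive root of $\hat R^2-(\kappa_s-1)\hat R-K\kappa_s=0$. If $\nu_1>2/(\hat R+1)$, there are explicit positive parameters with $\alpha\beta=s$ and $\Phi(\Theta)=\hat R$.*

*Proof.* (a) Take $\Theta<\eta<1$ and consider

$$W(\lambda)=\frac{E_{t_1,\nu_2}(\lambda)}{E_{t_2,\nu_1}(\lambda)}.$$

By Lemma 4, $W$ is holomorphic in $|\lambda|>\eta$ and takes no value in $(-\infty,0]$ there. It is also holomorphic at infinity, with $W(\infty)=1$. By (4) and (5), $E_{t,\nu}(1)=\alpha(1+p)\nu/t$, so $W(1)=K\kappa_s$.

With the principal square root, the function

$$h(\zeta)=\frac{\sqrt{W(\eta/\zeta)}-1}{\sqrt{W(\eta/\zeta)}+1}$$

maps the unit disc holomorphically into itself, and $h(0)=0$. The Schwarz lemma gives $|h(\eta)|\le\eta$, that is, $\sqrt{K\kappa_s}\le\Phi(\eta)$. Letting $\eta\downarrow\Theta$ proves (17). In particular $\Theta>0$.

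For (18), put $\eta=\Theta$ and $T=\Phi(\eta)$. We have $\chi_{11}(1)=\chi_{12}(1)/\kappa_s\le(1+\eta)^2/\kappa_s$ and $\chi_{11}(0)\le\eta^2$. So (15) gives

$$\chi_{11}(\eta)\le\eta(1-\eta)^2\big(T^2/\kappa_s-1\big).$$

We also have

$$\eta+d(\nu_1)\ge\eta(1-\nu_1)(1+r),\qquad(1-\nu_1)(1-a(t_1))\ge1-\eta^2-\nu_1.$$

The second inequality is immediate if $a(t_1)\le0$. Otherwise it follows from $(1-\nu_1)a(t_1)\le\chi_{11}(0)\le\eta^2$. Since $\chi_{21}(\eta)\ge0$, inserting these three estimates in (16) yields

$$\frac{T^2}{\kappa_s}\ge1+(K-1)\Big(1+\eta-\frac{\nu_1}{1-\eta}\Big).$$

We may assume $T^2\le(2K-1)\kappa_s$, since otherwise (18) is clear. Using $T\ge\sqrt{\kappa_s}$ and $\nu_1<1/\kappa_s$, we obtain

$$1-\eta=\frac2{T+1}\le\frac2{\sqrt{\kappa_s}},\qquad\frac{\nu_1}{1-\eta}\le\frac T{\kappa_s}\le\sqrt{\frac{2K-1}{\kappa_s}}.$$

Hence

$$\frac{T^2}{\kappa_s}\ge2K-1-\frac{(K-1)(2+\sqrt{2K-1})}{\sqrt{\kappa_s}}.$$

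Now (18) follows from $K-1\le(2K-1)/2$ and $2+\sqrt{2K-1}\le4\sqrt K$.

(b) Define $\eta\in(0,1)$ by $\Phi(\eta)=R$. Since $\nu_2<1$, the equation

$$\nu_2(1+r)(1+\eta^2/r)=(1+\eta)^2\tag{20}$$

has two positive roots with product $\eta^2$, one on each side of $\eta$. Take the root $r<\eta$, and set

$$\alpha=t_1\frac{1+\eta^2/r}{1-\eta^2},\qquad\omega=r\alpha,\qquad\beta=\frac s\alpha,\qquad\tau=\frac s\omega.\tag{21}$$

Equation (20) gives $\alpha+\omega=t_1R/\nu_2$ and $(\eta^2/r-r)^2=(1-\eta^2)^2\Delta^2$. Therefore

$$\alpha-\omega=t_1\Big(1+\frac{\eta^2/r-r}{1-\eta^2}\Big)=t_1(1+\Delta),\tag{22}$$

so (21) coincides with (19).

For these parameters $p=d(\nu)=r$, $q(t_1)=\eta^2/r$ and $a(t_1)=\chi_{1j}(0)=\eta^2$. By (4) and (20), $\chi_{12}(1)=(1+\eta)^2$, so $\chi_{12}(\lambda)=(\lambda+\eta)^2$. By (15),

$$\chi_{11}(\eta)=\eta(1-\eta)^2(R^2/\kappa_s-1)=2(K-1)\eta(1-\eta)^2.$$

The right side of (16) therefore equals

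$$(K-1)(1-\eta)\Big(\frac{2\eta(1+r)}{1+\eta}-\eta-r\Big)=\frac{(K-1)(1-\eta)^2(\eta-r)}{1+\eta}\ge0.$$

Lemma 8 gives $\Theta=\eta$.

(c) We have $\hat R>1$. Define $\eta$ by $\Phi(\eta)=\hat R$, so that the hypothesis reads $\nu_1>1-\eta$. Choose $0<p<\eta<q_1$ with

$$pq_1=\eta-\frac{\eta(1-\eta)}{\nu_1},\qquad(\eta-p)(q_1-\eta)=2\eta(1+\eta)\frac{1-\nu_2}{\nu_2}.$$

Such numbers exist: they are the zeros of a monic quadratic that is positive at $0$ and negative at $\eta$. Set

$$\alpha=t_1\frac{1+q_1}{1-\eta},\qquad\omega=\frac{\eta\alpha}{q_1},\qquad\beta=\frac s\alpha,\qquad\tau=\frac\beta p.$$

Then $q(t_1)=q_1$, $r=\eta/q_1<1$, $a(t_1)=\eta$ and $\chi_{12}(-\eta)=0$. Moreover $\chi_{12}(0)\le\chi_{11}(0)=\eta^2$, and hence $d(\nu_1)=\eta r$.

Since $\chi_{t_1,\nu}(-\eta)$ is affine in $\nu$ and vanishes at $\nu_2$, we have $\chi_{11}(-\eta)=2\eta(1+\eta)(1-1/\kappa_s)$. Thus

$$\chi_{11}(\eta)=4\eta^2-\chi_{11}(-\eta)=2\eta(1-\eta)(\hat R/\kappa_s-1).$$

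The right side of (16) becomes

$$2\eta(1+r)\Big(\frac{\hat R}{\kappa_s}-1-\frac{K-1}{\hat R+1}\Big),$$

which is zero by the definition of $\hat R$. Lemma 8 gives $\Theta=\eta$. □

Let $\Theta_s$ be the infimum of $\Theta$ over all positive parameters with $\alpha\beta=s$. We have proved

$$\sqrt{K\kappa_s}\ \le\ \frac{1+\Theta_s}{1-\Theta_s}\ \le\ \sqrt{(2K-1)\kappa_s}.\tag{23}$$

The ratio of the two bounds is less than $\sqrt2$. By (c), the lower bound is attained when $\mu_1=\mu_2$ and $s$ is small. By (18), the upper bound is asymptotically exact as $\kappa_s/K\to\infty$. For $K=1$ the bounds coincide, and the next theorem answers the question raised in [10].

**Theorem 10.** *Let $G=A$, $m\ge n$ and $\mu_1<\mu_2$, and fix $s>0$. Then*

$$\min_{\alpha\beta=s}\rho(\mathcal L)=\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1},$$

*where the minimum is over positive $\omega,\tau,\alpha,\beta$. It is attained by exactly two parameter sets, namely*

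$$\alpha_\pm=\frac{\sqrt{(s+\mu_1)(s+\mu_2)}+\sqrt{\mu_1\mu_2}\pm s}{2\sqrt{\mu_1\mu_2}},\qquad\beta_\pm=\frac s{\alpha_\pm},$$

$$\omega_\pm=\frac{\sqrt{(s+\mu_1)(s+\mu_2)}-\sqrt{\mu_1\mu_2}\mp s}{2\sqrt{\mu_1\mu_2}},\qquad\tau_\pm=\frac s{\omega_\pm}.$$

*Proof.* Let $\eta=\rho(\mathcal L)<1$. By (8), the zeros of $\chi_{11}$ and $\chi_{12}$ are eigenvalues of $\mathcal L$. Hence

$$\kappa_s=\frac{\chi_{12}(1)}{\chi_{11}(1)}\le\frac{(1+\eta)^2}{(1-\eta)^2},$$

which is the required lower bound.

Equality forces $\chi_{12}=(\lambda+\eta)^2$ and $\chi_{11}=(\lambda-\eta)^2$. Then $\chi_{1,\nu}(0)$, which is affine in $\nu$, equals $\eta^2$ at two distinct values of $\nu$. Therefore $a(1)=pq(1)=\eta^2$, and so $p=r$. The equation $\chi_{12}(1)=(1+\eta)^2$ is now (20), and the parameters are given by (21) with $t_1=1$. Thus there are at most two minimizers.

Conversely, both roots of (20) give the same value $a(1)=\eta^2$. They also give the same polynomials $\chi_{1,\nu}$, since the values (4) at $0$ and $1$ agree. By (8) and Theorem 9(b) with $K=1$, both attain the bound.

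Finally, $R^2=\nu_2/\nu_1$ gives $R/\nu_2=1/\sqrt{\nu_1\nu_2}$ and $\Delta=s/\sqrt{\mu_1\mu_2}$. Exchanging the roots of (20) replaces $\Delta$ by $-\Delta$ in (22). This gives the stated formulas. □

The optimal value is the classical Chebyshev factor for $B^TA^{-1}B$ preconditioned by (2). It is also the optimal factor of the generalized SOR method with that preconditioner [15].

We have $\alpha_\pm-\omega_\pm=1\pm s/\sqrt{\mu_1\mu_2}$. So the two-parameter method is optimal for its shift only at $s=\sqrt{\mu_1\mu_2}$, where we recover the optimum of [6, 7]. Since $\kappa_s$ is strictly increasing in $s$, every smaller shift gives a strictly smaller factor.

**Corollary 11.** *For any $G$, the infimum of $\Theta$ over all positive $\omega,\tau,\alpha,\beta$ is*

$$\Theta_*=\frac{\sqrt K-1}{\sqrt K+1}.$$

*It is not attained if $\mu_1<\mu_2$. Every two-parameter choice $\omega=\alpha$, $\tau=\beta$ satisfies $\Theta\ge\sqrt{\Theta_*}$.*

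*Proof.* By (17), $\Theta\ge\Theta_*$, and the inequality is strict if $\mu_1<\mu_2$. As $s\to0$, we have $\kappa_s\to1$, $\nu_1\to1$ and $\hat R\to\sqrt K$. If $K>1$, Theorem 9(c) applies for small $s$ and gives $\Theta\to\Theta_*$. If $K=1$, use Theorem 9(b).

For a two-parameter choice, $p=r=1$ and $\chi_{ij}(0)=q(t_i)$, so $|q(t_i)|\le\Theta^2$. By (5), $\alpha/t=(1+q(t))/(1-q(t))$. If $\Theta<1$, it follows that $K\le\Phi(\Theta^2)^2$, that is, $\Theta^2\ge\Theta_*$. □

Thus, for $K>1$, the infimum of the worst-case factor with four parameters is at most the square of the infimum with two. For $G=A$ and $\mu_1<\mu_2$, the infimum is zero and no unconstrained optimum exists. This is why the shift is fixed in Theorem 10.

A small shift has a cost. Relative to $Q$, the inner matrix (2) has condition number $(s+\mu_2)/(s+\mu_1)=\mu_2/(\mu_1\kappa_s)$, which grows as $s$ decreases. This affects the work per step when (2) is solved iteratively.

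## 4 Numerical examples

The numbers below are evaluations of the formulas of Section 3, not timing experiments.

Let $G=A$, $\mu_1=1$ and $\mu_2=10^4$. Table 1 lists the parameters of Theorem 10 with the lower sign; the other two are $\beta=s/\alpha$ and $\tau=s/\omega$. The first row is the two-parameter optimum.

Table 1: Optimal parameters for fixed shifts.

| $s$ | $\omega$ | $\alpha$ | $\rho(\mathcal L)$ | $(s+\mu_2)/(s+\mu_1)$ |
|---|---|---|---|---|
| 100 | 5.0500 | 5.0500 | 0.8182 | 100 |
| 10 | 1.2091 | 2.1091 | 0.5365 | 910 |
| 1 | 0.2121 | 1.2021 | 0.1715 | 5000.5 |
| 0.1 | 0.0249 | 1.0239 | 0.0238 | 9091 |

For $G=A$, the choice $s=\mu_1$ always gives $\kappa_s<2$. Its optimal factor is therefore below $3-2\sqrt2\approx0.172$, however large $\mu_2/\mu_1$ is.

Next keep $\mu_1$ and $\mu_2$, and let $K=4$ and $s=0.1$. Theorem 9(a) and (c) give $0.3543\le\Theta_s\le0.3648$, while $\Theta_*=1/3$.

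Finally, Table 4 of [10] reports spectral radii slightly below the two-parameter optimum at essentially the same shift. Theorem 10 rules out such a gain, and the discrepancy can be seen directly. For the parameters listed there with $m=200$, formula (4) gives $\chi_{1,\nu}(0)>0.0309$ for all $\nu\in[0,1]$. Hence $\rho(\mathcal L)>0.175$, whereas $0.1483$ is reported.
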